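\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\MI}{\mathit{MI}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{\bf Detection Thresholds of Pearson's, Fisher's and Mutual Information Tests for Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independence in a contingency table is usually tested by Pearson's statistic, by the plug-in mutual information, or by Fisher's exact test. Conditioning on the totals gives each test a valid level, but says nothing about its power in a large table. This article determines, up to constant factors, how much dependence each test needs in order to be sure of detecting it. The result holds for every table size and every pair of marginal distributions with expected counts of at least one. Two consequences follow for a table of $K$ cells. First, no fixed rule such as the rule of five protects power. The smallest expected count that guarantees the optimal rate is of order $K^{1/2}$ for Pearson's and Fisher's tests and $K^{1/6}$ for plug-in mutual information, and is about $\frac14\ln K$ for mutual information estimated in Turing's perspective. Second, with unrestricted marginals each of these tests needs order $K/\varepsilon^2$ observations to detect dependence of size $\varepsilon$ in total variation, as many as are needed to estimate the whole table.
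\end{abstract}

\section{Introduction and Summary}

Suppose $X$ and $Y$ take values in alphabets of $I\geq2$ and $J\geq2$ letters, with joint distribution $\bP=\{p_{ij}\}$, marginals $\bp=\{p_i\}$ and $\bq=\{q_j\}$, and Shannon mutual information $\MI(\bP)$. Write $K=IJ$. An iid sample of size $n$ gives cell frequencies $N_{ij}$, row totals $R_i$ and column totals $S_j$. The expected counts under $H_0:X\perp Y$ and their estimates are
\[
m_{ij}=np_iq_j,\qquad \hat m_{ij}=R_iS_j/n .
\]
Three tests of $H_0$ dominate practice. Pearson's test uses $\sum(N_{ij}-\hat m_{ij})^2/\hat m_{ij}$. The likelihood ratio test uses the plug-in estimator of $\MI$. Fisher's exact test, in the form of \citet{FH}, orders tables by their probability given the totals.

The usual guidance on when to trust these tests goes back to \citet{Cochran} and asks that most expected counts be at least five. \citet{ZZ} point out that pooling letters to meet this rule may erase the dependence being sought. They propose a normal test built on generalized mutual information for tables that violate the rule, and recommend Pearson's test for the others. The rule, however, concerns the level, and the level can always be secured by conditioning on the totals. The remaining question is power, which \citet{BS} describe as poorly understood for both Pearson's test and the likelihood ratio test.

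Several parts of the picture are known. \citet{Morris} and \citet{Koehler} give normal limits for classical statistics in sparse settings. \citet{Haberman} shows that Pearson's test can be inconsistent when expected counts are small and unequal; see also \citet{BW} for goodness of fit. The cause is a term linear in the frequencies, which is absent from the statistic of \citet{Zelterman}. \citet{KNBW} show that the chi-squared and likelihood ratio tests are suboptimal for conditional independence. On the positive side, \citet{DK} show that for $I\geq J$ the best test detects $\|\bP-\bp\otimes\bq\|_1\geq\varepsilon$ with a sample size of order
\begin{equation}\label{DK}
\max\{K^{1/2}\varepsilon^{-2},\ I^{2/3}J^{1/3}\varepsilon^{-4/3}\},
\end{equation}
and \citet{KBW} study a permutation version. Matching upper and lower bounds for the three tests in common use do not appear to be available.

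An example shows what is at stake. Take marginals of the form used by \citet{ZZ},
\[
\bp=\bq=\left\{\tfrac12,\tfrac1{2k},\dots,\tfrac1{2k}\right\},\qquad n=24k^2 .
\]
Every expected count is at least six. Nevertheless, by Propositions \ref{main} and \ref{closed} below, each of the three tests has alternatives with these marginals for which $\MI$ stays bounded away from zero while the power tends to zero as $k\to\infty$. These alternatives only change how often a rare $X$ occurs with a rare $Y$. Pooling into a $2\times2$ table retains all of their mutual information and reveals it with a bounded number of observations. Thus dependence can be hidden by not pooling, just as it can be hidden by pooling.

This article finds the order of the detection threshold, that is, of the value of $n\MI$ above which a test is guaranteed good power, for each pair of marginals. Let
\[
\nu_\gamma(\bp)=\sum_ip_i^{1-2\gamma}-\Big(\sum_ip_i^{1-\gamma}\Big)^2
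\]
be the variance of $p_X^{-\gamma}$. It vanishes only when $\bp$ is uniform. Table \ref{tab} summarizes the results when all expected counts are at least five. No test has a threshold of order below $\sqrt K$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Exact test & Order of the threshold & Smallest count ensuring $\sqrt K$\\ \hline
Pearson & $\sqrt K+\nu_1(\bp)\nu_1(\bq)/n$ & order $K^{1/2}$\\
Fisher & $\sqrt K+\nu_1(\bp)\nu_1(\bq)/n$ & order $K^{1/2}$\\
Plug-in $\MI$ & $\sqrt K+\nu_2(\bp)\nu_2(\bq)/n^3$ & order $K^{1/6}$\\
Turing $\MI$ & $\sqrt K+V$, with $V$ as in (\ref{V}) & $\frac14\ln K+\frac12\ln\ln K+O(1)$\\
Zelterman & $\sqrt K$ & a constant\\ \hline
\end{tabular}
\caption{Detection thresholds for $n\MI$.}\label{tab}
\end{table}

The main result is developed in Section 2. Section 3 derives its consequences for rules of thumb and sample sizes. Section 4 contains remarks, and the proofs are collected in the Appendix.

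\section{Toward the Detection Threshold of an Exact Test}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a statistic $T$, let $T^*$ be its value after the $Y$ observations are permuted uniformly at random. The \emph{exact test} based on $T$ rejects $H_0$ when $\Prob(T^*\geq T\mid\text{sample})\leq\alpha$. It has level $\alpha$ for all marginals. The conditional mean $\mu$ and variance $\sigma^2$ of $T^*$ are functions of the totals. For given $n$, $\bp$ and $\bq$, the \emph{detection threshold} of a test is
\[
\tau=\sup\{n\MI(\bP):\ \bP\text{ has marginals $\bp$ and $\bq$, and the power at $\bP$ is below }1-\beta\}.
\]

Two families of statistics are considered. The \emph{quadratic} statistics are
\begin{equation}\label{quad}
T=\sum_{\hat m_{ij}>0}\frac{N_{ij}(N_{ij}-\delta)}{\hat m_{ij}},\qquad\delta\in\{0,1\}.
\end{equation}
Here $T-n$ is Pearson's statistic if $\delta=0$ and Zelterman's if $\delta=1$. The \emph{entropic} statistics are
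\begin{equation}\label{ent}
T=\sum_{i,j}f(N_{ij})-\sum_if(R_i)-\sum_jf(S_j),
\end{equation}
with $f$ as follows. Write $\varphi(x)=f(x+1)-f(x)$, and for any function $g$ on the nonnegative integers write $\cL g(x)=x[g(x)-g(x-1)]$, with $\cL g(0)=0$. It is required that, for some constants $c_0$ and $\kappa$,
\begin{equation}\label{cond}
|\varphi(x)-\ln(x+1)-c_0|\leq\frac{\kappa}{\sqrt{x+1}}\quad(x\geq0),\qquad
\frac1\kappa\leq\cL\varphi(x)\leq\kappa\quad(x\geq1).
\end{equation}
Subtracting $c_0x$ from $f$ does not change the test, so $c_0=0$ is assumed in the proofs. Three members of this family are listed below, with $\cL\varphi(x)$ given for $x\geq1$.
\begin{equation}\label{three}
\begin{array}{lll}
\text{Fisher:}& f(x)=\ln x!, & \cL\varphi(x)=x\ln(1+1/x);\\[2pt]
\text{plug-in:}& f(x)=x\ln x, & \cL\varphi(x)=\sum_{k\geq1}x^{2-2k}/[k(2k-1)];\\[2pt]
\text{Turing:}& f(x)=x\sum_{1\leq v<x}1/v, & \cL\varphi(x)=1+1_{[x=1]}.
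\end{array}
\end{equation}
The last is equivalent to the mutual information estimator of \citet{ZhangZheng}, which is built on the entropy estimator in Turing's perspective of \citet{Zhang2012}. The form used here is due to \citet{Schurmann}. The exact tests in both families are unaffected by empty rows and columns, so none requires knowledge of $I$ or $J$.

Throughout, $c$ and $C$ denote positive constants depending only on $\alpha$, $\beta$ and $\kappa$, which may change from line to line. The same holds for the constants implied by $O(\cdot)$ and $\asymp$.

The mean of each statistic has a part that is linear in the departure from independence. Its coefficients are defined next. For an entropic statistic let
\[
b_{ij}=b(p_iq_j),\qquad b(z)=\E\varphi(B)-\ln(nz)-c_0,\qquad B\sim\mathrm{Bin}(n-1,z).
\]
For a quadratic statistic let
\[
b_{ij}=(1-\delta)\pi(p_i)\pi(q_j)/m_{ij},\qquad \pi(z)=1-(1-z)^n .
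\]
Remove the row and column effects by setting
$\tilde b_{ij}=b_{ij}-\sum_sp_sb_{sj}-\sum_tq_tb_{it}+\sum_{s,t}p_sq_tb_{st}$, and let
\begin{equation}\label{V}
V=\sum_{i,j}m_{ij}\tilde b_{ij}^2
=\frac n4\sum_{i,s,j,t}p_ip_sq_jq_t\,(b_{ij}-b_{it}-b_{sj}+b_{st})^2 .
\end{equation}
Finally put $a_{ij}=np_{ij}$, $d(a,m)=a\ln(a/m)-a+m$, and
\[
D=n\MI(\bP)=\sum_{i,j}d(a_{ij},m_{ij}),\qquad
Q=\sum_{i,j}Q_{ij},\qquad Q_{ij}=\frac{(a_{ij}-m_{ij})^2}{m_{ij}} .
\]
Expectations under $\bP$ and under $\bp\otimes\bq$ are denoted by $\E$ and $\E_0$.

\begin{lemma}\label{key}
Suppose all $m_{ij}\geq1$. Let $\Lambda=D$ if $T$ is entropic and $\Lambda=Q$ if $T$ is quadratic. Then $|b_{ij}|\leq C$, and for every $\bP$ with marginals $\bp$ and $\bq$,
\begin{enumerate}
\item $\E\sigma^2\leq CK$;
\item $\Var T\leq C(K+\Lambda^{3/2})$;
\item $\E|\mu-\E_0T|\leq C\sqrt K$; and
\item the drift $\Delta=\E T-\E_0T$ satisfies
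\[
\Delta\geq c\Lambda+\sum_{i,j}\tilde b_{ij}(a_{ij}-m_{ij})-C,
\]
and, if all $a_{ij}\leq2m_{ij}$, also
\[
\Delta\leq CQ+\sum_{i,j}\tilde b_{ij}(a_{ij}-m_{ij})+C .
\]
\end{enumerate}
\end{lemma}

Part 3 is what makes an exact test tractable. The critical value depends on the row and column totals, and these are dependent under the alternative. Part 3 shows that no such dependence moves the center of the permutation distribution by more than $O(\sqrt K)$. The following proposition is the main result.

\begin{prop}\label{main}
Suppose all $m_{ij}\geq1$.
\begin{enumerate}
\item Every test of level $\alpha$ at $\bp\otimes\bq$ has $\tau\geq c\sqrt K$.
\item The exact test based on any quadratic or entropic statistic has
\[
\tau\asymp\sqrt K+V .
\]
\item For such a test, if $V>0$, there is a $\bP$ with marginals $\bp$ and $\bq$ and with $n\MI(\bP)\geq cV$ at which the power is at most $C(\sqrt K/V)^{1/4}$.
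\end{enumerate}
\end{prop}

Since $V=0$ for Zelterman's statistic, its exact test has the optimal rate for all of these marginals. The same is true of every test in Part 2 when one marginal is uniform. Under the rule of five, $V$ has a closed form for the three classical tests.

\begin{prop}\label{closed}
Suppose all $m_{ij}\geq5$. Then $V\asymp\nu_1(\bp)\nu_1(\bq)/n$ for Pearson's and Fisher's tests, and $V\asymp\nu_2(\bp)\nu_2(\bq)/n^3$ for the plug-in test.
\end{prop}

Lemma \ref{key} and both propositions are proved in the Appendix.

\section{Rules of Thumb and Sample Sizes}

A rule of thumb bounds the expected counts from below and leaves the marginals otherwise free. The next proposition states what such a rule guarantees. Let
\[
w(m)=\begin{cases}m^{-1}&\text{for Pearson's and Fisher's tests},\\ m^{-3}&\text{for the plug-in test},\\ me^{-2m}&\text{for the Turing test}.\end{cases}
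\]

\begin{prop}\label{rule}
For each of these four exact tests, $\tau\leq C[\sqrt K+\sum_{i,j}w(m_{ij})]$ whenever all $m_{ij}\geq5$. If $m\geq5$ and $n\geq4mK$, then
\[
\sup\{\tau:\ \bp,\bq\text{ such that all }m_{ij}\geq m\}\asymp\sqrt K+Kw(m).
\]
\end{prop}

The optimal rate is therefore guaranteed exactly when $w(m)=O(K^{-1/2})$, which gives the last column of Table \ref{tab}. Some condition like $n\geq4mK$ is needed, because $n=mK$ forces both marginals to be uniform.

The last result places no condition on the marginals, and so covers arbitrarily sparse tables.

\begin{prop}\label{size}
For each of the same four exact tests there is a constant $\varepsilon_0>0$ such that the following hold for all $I,J\geq2$ and $0<\varepsilon\leq\varepsilon_0$.
\begin{enumerate}
\item If $n\geq CK/\varepsilon^2$, the power is at least $1-\beta$ at every $\bP$ with $\|\bP-\bp\otimes\bq\|_1\geq\varepsilon$.
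\item If $C/\varepsilon^2\leq n\leq cK/\varepsilon^2$, the power is less than $\alpha$ at some $\bP$ with $\|\bP-\bp\otimes\bq\|_1\geq\varepsilon$.
\end{enumerate}
\end{prop}

In a $k\times k$ table these tests thus need order $k^2/\varepsilon^2$ observations, where by (\ref{DK}) order $k/\varepsilon^2$ would do. Propositions \ref{rule} and \ref{size} are proved in the Appendix.

\section{Remarks}

The mechanism can be read from Part 4 of Lemma \ref{key}. In the least favorable direction the drift behaves like $D-\sqrt{VD}$, up to constants in each term. Dependence first lowers the statistic, and raises it only when $D$ exceeds a multiple of $V$. \citet{ZZ} introduce a first-order term on purpose, under the assumption that neither marginal is uniform, in order to obtain a normal limit. Proposition \ref{closed} shows that the classical statistics carry an unintended first-order term under the same condition. Escort distributions also reappear. If $p_i^*\propto p_i^{1-\gamma}$, then
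\[
\nu_\gamma(\bp)=\Big(\sum_ip_i^{1-\gamma}\Big)^2\sum_i\frac{(p_i^*-p_i)^2}{p_i}.
\]
The loss of power is thus governed by the distance from each marginal to its escort, of order $0$ for Pearson's and Fisher's tests and of order $-1$ for the plug-in test.

Pearson's statistic is often preferred to plug-in mutual information in sparse tables because its chi-squared approximation is better. With exact calibration, the comparison of worst-case power goes the other way, and Fisher's test is no better than Pearson's. Reducing the bias of the entropy estimator, as the Turing statistic does, lowers the required count from a power of $K$ to a logarithm.

The results concern worst-case power up to constants, and the constants have not been optimized. Against a particular alternative the linear term may also help. Proposition \ref{main} does not cover expected counts below one, where only Proposition \ref{size} applies. The normal test of \citet{ZZ} belongs to neither family, and its threshold is not determined here.

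\section{Appendix}

Some standard facts are used repeatedly. If $n\geq4$ and $B\sim\mathrm{Bin}(n-k,z)$ with $0\leq k\leq3$, then for $1\leq s\leq8$,
\begin{equation}\label{mom}
\E(B+1)^{-s}\asymp(1+nz)^{-s},\qquad \E|B-nz|^s\leq C(1+nz)^{s/2}.
\end{equation}
A binomial variable $H$ has $\Var H\leq\E H$ and $\E(H+1)^{-1}\leq\min(1,1/\E H)$. So does a hypergeometric one, since the mean of a convex function of a sample sum is no larger without replacement than with it \citep[Theorem 4]{Hoeffding}. Jensen's inequality and the inequality $x\ln^2x\leq(x-1)^2$ then give, in both cases,
\begin{equation}\label{logs}
\E\ln(H+1)=\ln(1+\E H)+O(1),\qquad \E[H\ln^2(H/\E H)]\leq1 .
\end{equation}
Also $(a-m)^2/[2\max(a,m)]\leq d(a,m)\leq(a-m)^2/m$, so that
\begin{equation}\label{DQ}
D\leq Q,\qquad\text{and}\qquad D\geq Q/4\ \text{ if all }a_{ij}\leq2m_{ij}.
\end{equation}
By symmetry it is assumed that $I\geq J$. Cell subscripts are dropped when there is no ambiguity.

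\begin{proof}[Proof of Lemma \ref{key}]
The hypothesis gives $n\geq K\geq4$, $np_i\geq J$, $nq_j\geq I$ and $n\leq(np_i)(nq_j)$. The bound on $b_{ij}$ is immediate for quadratic statistics, and follows from (\ref{cond}) and (\ref{logs}) for entropic ones.

\medskip\noindent\emph{Part 1.}
The random transposition walk on permutations of $n$ items has spectral gap $2/n$ \citep{DS}. Thus, if $T^{**}$ is obtained from $T^*$ by exchanging the $Y$ values at two independent uniform positions,
\[
\sigma^2\leq\tfrac n4\E^*(T^{**}-T^*)^2,
\]
where $\E^*$ is conditional on the totals. Put
\[
g_{ij}(x)=\varphi(x-1)-\ln\hat m_{ij}\quad\text{(entropic)},\qquad
g_{ij}(x)=\frac{2x-1-\delta}{\hat m_{ij}}-2\quad\text{(quadratic)}.
\]
An exchange either leaves the table unchanged or moves two observations from one diagonal of a $2\times2$ subtable to the other. In the second case $T^{**}-T^*$ is a signed sum of four terms $g_{ij}(N_{ij})$, because the subtracted terms $\ln\hat m_{ij}$ or $2$ cancel. Each of the four is evaluated at the cell of one chosen observation, before or after the exchange. The permutation is uniform and independent of the chosen positions both before and after. Hence
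\[
\sigma^2\leq4\sum_{\hat m_{ij}>0}\E^*[N_{ij}\,g_{ij}(N_{ij})^2],
\]
where $N_{ij}$ is hypergeometric with mean $\hat m_{ij}$.

In the entropic case $Ng(N)^2\leq2N\ln^2(N/\hat m)+2\kappa^2$, so $\sigma^2\leq CK$ by (\ref{logs}). In the quadratic case $\E^*[Ng(N)^2]=\hat m\E g(H+1)^2$, where $H$ is hypergeometric with mean in $[\hat m-1,\hat m]$. This is at most $C(1+1/\hat m)$. By the Cauchy--Schwarz inequality and (\ref{mom}),
\[
\E[1_{[\hat m_{ij}>0]}/\hat m_{ij}]\leq4n\E[(R_i+1)^{-1}(S_j+1)^{-1}]\leq C/m_{ij}\leq C,
\]
and Part 1 follows.

\medskip\noindent\emph{Part 2.}
The Efron--Stein inequality states that $\Var T\leq\sum_k\E(T-T_k)^2$ for any $T_k$ not depending on observation $k$ \citep[Theorem 3.1]{BLM}. Let $(i,j)$ be the cell of observation $k$.

In the entropic case let $T_k$ be (\ref{ent}) computed without that observation, minus $\ln n$. By (\ref{cond}),
\[
T-T_k=\ln\frac{N_{ij}}{a_{ij}}-\ln\frac{R_i}{np_i}-\ln\frac{S_j}{nq_j}+\ln\frac{a_{ij}}{m_{ij}}+O(N_{ij}^{-1/2}).
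\]
Summing squares and using (\ref{logs}) gives $\Var T\leq C[K+\sum a\ln^2(a/m)]$. Since $x\ln^2x\leq C[d(x,1)+d(x,1)^{3/2}]$ and $m\geq1$, the last sum is at most $C(D+D^{3/2})$. This proves the entropic case.

In the quadratic case let $T_k$ be $n\sum N(N-\delta)/(RS)$ computed from the table without observation $k$. Put $s=1/\max(R_i-1,1)$ and $t=1/\max(S_j-1,1)$. Let $\rho_i$ and $\rho'_j$ be the sums of the terms of (\ref{quad}) in row $i$ and column $j$. Then
\[
T_k-T=s\rho_i+t\rho'_j+st\frac{N(N-\delta)}{\hat m}-(1+s)(1+t)\frac{2N-1-\delta}{\hat m}.
\]
This also holds when a row or column becomes empty, since its numerators then vanish. Let $y_{ij}=(N_{ij}-\delta)/\hat m_{ij}-1$, and let $\bar y_i$ and $\bar y'_j$ be its row and column averages with weights $N_{ij}$. Then $\rho_i=R_i(1+\bar y_i)$ and $sR_i=1+O(1/R_i)$, and likewise for columns. Both $N$ and $\hat m$ are at most $\min(R_i,S_j)$, so
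\[
|T_k-T|\leq C(|\bar y_i|+|\bar y'_j|+|y_{ij}|+1/\hat m_{ij}).
\]
By Jensen's inequality,
\begin{equation}\label{ES}
\sum_k(T_k-T)^2\leq C\sum_{\hat m>0}N\left[(N/\hat m-1)^2+\hat m^{-2}\right].
\end{equation}
Let $N',R',S'$ be the count of cell $(i,j)$ and its two totals in $n-1$ observations, and let $\Gamma=(np_i)(nq_j)/[(R'+1)(S'+1)]$. Conditioning on one observation falling in the cell shows that its term in (\ref{ES}) has mean
\[
a\,\E\left[\left(\Gamma\frac{N'+1-m}{m}+\Gamma-1\right)^2+\frac{\Gamma^2}{m^2}\right].
\]
By H\"older's inequality and (\ref{mom}), $\E\Gamma^4\leq C$, $\E(\Gamma-1)^2\leq C/m$ and $[\E(N'+1-m)^4]^{1/2}\leq C[(a-m)^2+m]$. The mean is therefore at most $C(a/m)(1+Q_{ij})$. Since $a/m\leq1+Q_{ij}^{1/2}$, summing over cells gives $\Var T\leq C(K+Q^{3/2})$.

\medskip\noindent\emph{Part 3.}
Write $R$ and $S$ for the vectors of totals. It suffices to find a decomposition
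\begin{equation}\label{add}
\mu=A(R)+A'(S)+\xi(R,S),\qquad \E|\xi|\leq C\sqrt K,
\end{equation}
with the same functions for every $\bP$ with marginals $\bp$ and $\bq$. Indeed, under independence $\mu=\E_0(T\mid R,S)$, so Part 2 gives $\E_0|\mu-\E_0T|\leq C\sqrt K$, and hence $\E_0|A+A'-\E_0T|\leq C\sqrt K$. As $R$ and $S$ are then independent, Jensen's inequality bounds each of
\[
|\E_0A+\E_0A'-\E_0T|,\qquad \E_0|A-\E_0A|,\qquad \E_0|A'-\E_0A'|
\]
by $C\sqrt K$. The separate laws of $R$ and $S$ are the same under $\bP$ as under independence, so Part 3 follows from (\ref{add}).

In the quadratic case let $\hat I$ and $\hat J$ count the nonempty rows and columns. The hypergeometric factorial moments give
\begin{equation}\label{haldane}
\mu=\frac{(n-\hat I)(n-\hat J)}{n-1}+(1-\delta)\hat I\hat J,
\end{equation}
which for $\delta=0$ is the formula of \citet{Haldane}. Replacing $\hat J$ by $J$ leaves a function of $R$. The mean absolute error is at most $(1+I)Je^{-I}\leq C$, so (\ref{add}) holds.

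In the entropic case let $H_{n,r,s}$ be the size of the intersection of independent uniform subsets, of sizes $r$ and $s$, of a set of size $n$. Define
\[
M(r,s)=\E f(H_{n,r,s})-\frac snf(r)-\frac rnf(s)+\frac{rs}n\ln n .
\]
Then $\mu=\sum_{i,j}M(R_i,S_j)-n\ln n$. Let $0\leq r,s<n$ and $H=H_{n-1,r,s}$. Adding a random element to the second subset, and removing a random element from the first, give respectively
\begin{align*}
\E f(H_{n,r,s+1})-\E f(H_{n,r,s})&=\frac rn\E\varphi(H_{n-1,r-1,s}),\\
r\,[\E\varphi(H)-\E\varphi(H_{n-1,r-1,s})]&=\E\cL\varphi(H),
\end{align*}
where both sides are zero if $r=0$. Hence
\begin{align*}
&n[M(r+1,s+1)-M(r+1,s)-M(r,s+1)+M(r,s)]\\
&\qquad=\E\varphi(H)+\E\cL\varphi(H)-\varphi(r)-\varphi(s)+\ln n
=\ln\left(1+\frac n{(r+1)(s+1)}\right)+O(1).
\end{align*}
The last step uses (\ref{cond}), (\ref{logs}) and $1+\E H\asymp1+(r+1)(s+1)/n$. Because $n\leq(np_i)(nq_j)$, the result is at most $C[1+np_i/(r+1)][1+nq_j/(s+1)]$ in absolute value. Put $r_i=\lfloor np_i\rfloor$ and $s_j=\lfloor nq_j\rfloor$, and sum over the rectangle with corners $(r_i,s_j)$ and $(R_i,S_j)$:
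\[
|M(R_i,S_j)-M(R_i,s_j)-M(r_i,S_j)+M(r_i,s_j)|\leq\frac CnU_iU'_j,
\]
where $U_i=|R_i-r_i|[1+np_i/(R_i+1)]$ and $U'_j$ is defined likewise. By (\ref{mom}), $\E U_i^2\leq Cnp_i$ and $\E (U'_j)^2\leq Cnq_j$. Whatever the dependence between $R_i$ and $S_j$, the right side thus has mean at most $C\sqrt{p_iq_j}$. Since $\sum\sqrt{p_iq_j}\leq\sqrt K$, (\ref{add}) holds.

\medskip\noindent\emph{Part 4.}
The matrix $\{a_{ij}-m_{ij}\}$ has zero row and column sums. Row and column effects therefore drop out of any sum against it. In particular $b$ and $\tilde b$ are interchangeable there, and $\sum(a-m)\ln m=0$.

In the entropic case let $F(a)$ be the mean of $f$ under $\mathrm{Bin}(n,a/n)$. Then $F'(m_{ij})=b_{ij}+\ln m_{ij}$, and for $B\sim\mathrm{Bin}(n-2,a/n)$,
\[
F''(a)=\tfrac{n-1}n\E[\varphi(B+1)-\varphi(B)]\asymp(1+a)^{-1}
\]
by (\ref{cond}) and (\ref{mom}). The marginal sums in (\ref{ent}) have the same means under both laws, so
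\[
\Delta=\sum_{i,j}[F(a)-F(m)]=\sum_{i,j}\tilde b\,(a-m)+\sum_{i,j}\int_m^a(a-x)F''(x)\,dx .
\]
Each integral is of the order of $d(a,m)=\int_m^a(a-x)x^{-1}dx$. The upper bound is clear, and so is the lower bound when $a\geq m\geq1$. When $a<m$, $F''\geq c/m$ on $[a,m]$, so the integral is at least $c(a-m)^2/m\geq c\,d(a,m)$. With (\ref{DQ}), this proves the entropic case.

In the quadratic case let $\gamma_k=\E[(R'+k)^{-1}(S'+k)^{-1}]$ for $k=1,2$, where $R'$ and $S'$ are now the totals of row $i$ and column $j$ in $n-k$ observations. Conditioning on one or two observations falling in the cell gives
\begin{equation}\label{ET}
\E T=\sum_{i,j}\left[(n-1)a^2\gamma_2+(1-\delta)na\gamma_1\right].
\end{equation}
Put $u_i=\pi(p_i)/(np_i)\leq1/2$ and $v_j=\pi(q_j)/(nq_j)\leq1/2$. Under independence the $\gamma_k$ equal
\[
\gamma_1^0=u_iv_j,\qquad \gamma_2^0=\frac{(1-u_i)(1-v_j)}{(n-1)^2p_iq_j}.
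\]
Change the law of the observations from $\bp\otimes\bq$ to $\bP$, one at a time. Each step changes $\gamma_k$ by $(p_{ij}-p_iq_j)\E[h(R'')h(S'')]$, where $h(x)=1/[(x+k)(x+k+1)]$ and $R'',S''$ are the binomial totals of the other $n-k-1$ observations. By the Cauchy--Schwarz inequality and (\ref{mom}),
\[
\gamma_k-\gamma_k^0=(a-m)\theta_k,\qquad 0\leq\theta_k\leq C(nm)^{-2}.
\]
The contribution of these differences to a term of (\ref{ET}) is nonnegative if $a>2m$. Otherwise it is $O((a+1)/n)$, and $\sum(a+1)/n\leq2$. Therefore
\[
\Delta=\frac n{n-1}\sum_{i,j}(1-u_i)(1-v_j)\,[Q_{ij}+2(a-m)]+\sum_{i,j}b\,(a-m)+\zeta,
\]
where $\zeta\geq-C$ always, and $|\zeta|\leq C$ if all $a\leq2m$. Finally $1/4\leq(1-u_i)(1-v_j)\leq1$, and
\[
\Big|\sum(1-u_i)(1-v_j)(a-m)\Big|=\Big|\sum u_iv_j(a-m)\Big|\leq2
\]
because $u_iv_j\leq1/n$. Part 4 follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
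Part 1 uses the mixture argument of \citet{Paninski}. Choose $\lfloor I/2\rfloor\lfloor J/2\rfloor\geq K/9$ disjoint $2\times2$ blocks, and let $\eta\leq1$. In block $l$, with smallest expected count $m_l$, obtain $a$ by adding to $m$ a checkerboard with entries $\pm\eta\sqrt{m_l}$, multiplied by an independent random sign $\epsilon_l$. The marginals are preserved and $0\leq a\leq2m$. The block contributes $Q_l\in[\eta^2,4\eta^2]$ to $Q$, so $D\geq K\eta^2/36$ by (\ref{DQ}). With $\epsilon'$ an independent copy of the signs, the likelihood ratio $L$ of the mixture to $\bp\otimes\bq$ satisfies
\[
\E_0L^2=\E\Big(1+\frac1n\sum_l\epsilon_l\epsilon'_lQ_l\Big)^n\leq\prod_l\cosh Q_l\leq\exp(2K\eta^4).
\]
The average power is at most $\alpha+(\E_0L^2-1)^{1/2}$. This is below $1-\beta$ if $\eta^2=c/\sqrt K$ with $c$ small, which proves Part 1.

For the other parts, Chebyshev's inequality shows that the exact test rejects if $T-\mu>\sigma/\sqrt\alpha$, and does not reject if $\mu-T>\sigma/\sqrt{1-\alpha}$. By Lemma \ref{key}, $\E\sigma+\E|T-\mu-\Delta|\leq C(\sqrt K+\Lambda^{3/4})$. Markov's inequality gives
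\begin{equation}\label{power}
1-\text{power}\leq C\frac{\sqrt K+\Lambda^{3/4}}{\Delta}\ \text{ if }\Delta>0,\qquad
\text{power}\leq C\frac{\sqrt K+\Lambda^{3/4}}{|\Delta|}\ \text{ if }\Delta<0 .
\end{equation}

For every real $s$, $s(a-m)\leq d(a,m)+m(e^s-1-s)$. Take $s=-2\tilde b_{ij}/c$, with $c$ the constant in Part 4 of Lemma \ref{key}. Since $\tilde b$ is bounded, summing gives $-\sum\tilde b(a-m)\leq cD/2+CV$. As $D\leq\Lambda$,
\[
\Delta\geq c\Lambda/2-CV-C .
\]
If $D\geq C_1(\sqrt K+V)$ with $C_1$ large, then $\Delta\geq c\Lambda/4$, and by (\ref{power}) the power is at least $1-\beta$. Thus $\tau\leq C_1(\sqrt K+V)$.

Next let
\begin{equation}\label{bad}
a_{ij}=m_{ij}(1-\eta\tilde b_{ij}),
\end{equation}
where $\eta>0$ is a small constant. The marginals are preserved, $0\leq a\leq2m$, $Q=\eta^2V$ and $D\geq\eta^2V/4$. By Lemma \ref{key}, $\Delta\leq C\eta^2V-\eta V+C$, which is at most $-\eta V/4$ once $V$ exceeds a constant. By (\ref{power}) the power is then at most $C(\sqrt K/V+V^{-1/4})$. This gives Part 3, whose bound is trivial when $V/\sqrt K$ is bounded.

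Part 3 gives $\tau\geq cV$ when $V/\sqrt K$ exceeds a large constant. Otherwise Part 1 gives $\tau\geq c(\sqrt K+V)$. This completes Part 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{closed}]
For Pearson's test $b_{ij}$ is a product, so
\[
V=n^{-1}\Var[\pi(p_X)/p_X]\,\Var[\pi(q_Y)/q_Y].
\]
The derivative of $\pi(z)/z$ with respect to $1/z$ is $\Prob(\mathrm{Bin}(n,z)\geq2)$, which lies in $[1/2,1]$ when $nz\geq2$. The two variances are therefore of the orders of $\nu_1(\bp)$ and $\nu_1(\bq)$.

For $B\sim\mathrm{Bin}(n-1,z)$ and any $g$, the derivative of $\E g(B)$ with respect to $\ln z$ is $\E\cL g(B)$. For an entropic statistic this gives
\begin{equation}\label{deriv}
\frac{db}{d\ln z}=\E\cL\varphi(B)-1,\qquad \Psi(z):=\frac{d^2b}{d(\ln z)^2}=\E\cL^2\varphi(B),
\end{equation}
and consequently
\begin{equation}\label{dd}
b_{ij}-b_{it}-b_{sj}+b_{st}=\int_{\ln p_i}^{\ln p_s}\int_{\ln q_j}^{\ln q_t}\Psi(e^{x+y})\,dy\,dx .
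\end{equation}
Throughout this rectangle $nz\geq5$. Hence $\E B\geq4$, so $\Prob(2\leq B\leq2nz)\geq1/2$ by Chebyshev's inequality. Also
\begin{equation}\label{ratio}
\frac{\Prob(B=2)}{\Prob(B=1)}=\frac{(n-2)z}{2(1-z)}\geq\frac{nz}2\geq\frac52 .
\end{equation}

For Fisher's test, (\ref{three}) shows that $\cL^2\varphi(x)$ is positive for $x\geq1$ and asymptotic to $1/(2x)$. With (\ref{mom}), this gives $\Psi(z)\asymp(nz)^{-1}$.

For the plug-in test, $\cL^2\varphi(x)$ is negative for $x\geq2$ and asymptotic to $-1/(3x^2)$. Moreover,
\[
\cL^2\varphi(1)=2\ln2<1.39,\qquad \cL^2\varphi(2)=12\ln3-20\ln2<-0.67 .
\]
By (\ref{ratio}), the single positive term of $\E\cL^2\varphi(B)$ is at most $5/6$ of the absolute value of the term at $x=2$. Hence $-\Psi(z)\asymp(nz)^{-2}$.

With $\gamma=1$ and $\gamma=2$ respectively, (\ref{dd}) therefore has absolute value of order
$n^{-\gamma}|p_i^{-\gamma}-p_s^{-\gamma}|\,|q_j^{-\gamma}-q_t^{-\gamma}|$.
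Substitution in (\ref{V}) gives $V\asymp n^{1-2\gamma}\nu_\gamma(\bp)\nu_\gamma(\bq)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rule}]
By Proposition \ref{main} it suffices to bound $V$, and by Proposition \ref{closed} Pearson's case follows from Fisher's.

By (\ref{three}) and (\ref{mom}), the first derivative in (\ref{deriv}) is $O((nz)^{-1})$ for Fisher's test and $O((nz)^{-2})$ for the plug-in test. For the Turing test it is $\Prob(B=1)-\Prob(B=0)=O(nze^{-nz})$. Integrating gives $m_{ij}[b_{ij}-b(1)]^2\leq Cw(m_{ij})$. Removing row and column effects is an orthogonal projection that annihilates constants, so $V\leq C\sum w(m_{ij})$. As $w$ is decreasing on $[5,\infty)$, both upper bounds follow.

For the lower bound assume $I\geq6$ and $m\leq\sqrt K$, since otherwise $Kw(m)\leq C\sqrt K$. Give $\lfloor J/2\rfloor$ small columns probability $q$ each and the remaining large columns probability $2q$ each. Then $J\leq1/q\leq2J$, and each group of columns has mass at least $1/5$. Give $I-2$ light rows probability $p=m/(nq)$ each. Their total mass $\omega$ satisfies $\omega\leq1/2$ and $n\omega\geq2mK/3$. Give the two remaining heavy rows probability $(1-\omega)/2\geq2p$ each. The smallest expected count is $m$.

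Consider a light row, a heavy row, a small column and a large column. The rectangle in (\ref{dd}) contains a square of side $\ln2$ whose lower corner has $nz=m$. For Fisher's test and the plug-in test, (\ref{dd}) is therefore at least $c\sqrt{w(m)/m}$ in absolute value.

For the Turing test, $-\Psi=2\Prob(B=2)-2\Prob(B=1)\geq\Prob(B=2)$ by (\ref{ratio}). On the square of side $1/m$ at the same corner, $m\leq nz\leq m+3$. Since $n\geq4m^3$, there $\Prob(B=2)\geq cm^2e^{-m}$. Thus (\ref{dd}) is at least $ce^{-m}=c\sqrt{w(m)/m}$ in absolute value as well.

In all cases (\ref{V}) gives $V\geq cn\omega\,w(m)/m\geq cKw(m)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{size}]
For Part 1, let $G=\sum d(N,\hat m)$, which is $n$ times the plug-in mutual information. Let $X^2\geq G$ be Pearson's statistic, and let $f_0(x)=x\ln x-x$. By (\ref{cond}), the increments of $f-f_0$ are $O((x+1)^{-1/2})$. Hence
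\[
|(f-f_0)(N)-(f-f_0)(\lfloor\hat m\rfloor)|\leq C\big(|\sqrt N-\sqrt{\hat m}|+1\big)\leq C\big(\sqrt{d(N,\hat m)}+1\big).
\]
After a function of the totals is subtracted, an entropic statistic thus equals $G+O(\sqrt{KG}+K)$. So each of the four tests is the exact test of a statistic $T'$ with
\[
G/2-CK\leq T'\leq2X^2+CK .
\]
By (\ref{haldane}), which holds for any totals, the permutation mean of $X^2$ is at most $2K$. By Markov's inequality the test rejects whenever $G\geq C_2K$, for a constant $C_2$. Let $\hat{\bP}$ be the empirical distribution. Pinsker's inequality and the triangle inequality give
\[
G\geq\tfrac n2\big(\varepsilon-3\|\hat{\bP}-\bP\|_1\big)_+^2 .
\]
Since $\E\|\hat{\bP}-\bP\|_1\leq\sqrt{K/n}$, Part 1 follows.

For Part 2, first let $K$ be large and $n\geq20K$. Take the marginals of the preceding proof with $m=5$, so that $V\asymp K$. Let $x_i$ be $1$ and $-1$ on the two heavy rows and $0$ elsewhere. Let $y_j$ be $1$ on the small columns and $-\lfloor J/2\rfloor/(2\lceil J/2\rceil)$ on the large ones. Then $\sum p_ix_i=\sum q_jy_j=0$ and $\sum q_j|y_j|\geq2/5$. Replace (\ref{bad}) by
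\[
a_{ij}=m_{ij}(1-\eta\tilde b_{ij}+\theta x_iy_j),\qquad \theta=\eta\sqrt{V/n}.
\]
The marginals are preserved, and $0\leq a\leq2m$ for a small constant $\eta$. The matrix $\tilde b$ has the same entries in the two heavy rows. It follows that $Q\leq2\eta^2V$, that $\sum\tilde b(a-m)=-\eta V$, and that
\[
\|\bP-\bp\otimes\bq\|_1\geq\sum_{i,j}(p_{ij}-p_iq_j)\,x_i\operatorname{sign}(y_j)\geq\theta/5\geq c_1\sqrt{K/n}
\]
for a constant $c_1>0$. By Lemma \ref{key} and (\ref{power}), the power is at most $CK^{-1/4}$. This is below $\alpha$ when $K$ is at least a constant $K_0\geq4$.

Now let $k=n\varepsilon^2/c_1^2$. With suitable constants, the hypotheses of Part 2 give $K_0\leq k\leq K$ and $40k\leq n$. Deleting rows or columns one at a time yields a subtable with at least two of each and with between $k$ and $2k$ cells. Apply the construction to this subtable and give the other letters probability zero. The tests are unaffected by the empty rows and columns, the distance from independence is at least $c_1\sqrt{k/n}=\varepsilon$, and the power is below $\alpha$.
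\end{proof}

\end{document}
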